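# Security Games with Subset-Closed Schedules and Any Number of Defenders

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several agencies guard the same targets, each has its own priorities and its own feasible schedules. Song, Ling and Fang proved that if every subset of a schedule is also a schedule (SSAS), then a Nash-Stackelberg equilibrium exists and can be found in polynomial time. Their result requires additive coverage, coverage-independent defender payoffs, and either two defenders or schedules that are monotone in the defenders' preferences. We show that existence needs none of these three restrictions. Under SSAS, an exact equilibrium exists for any number of defenders whenever the payoffs at each target are continuous and monotone in the coverage placed there. For additive coverage and monotone piecewise-linear payoffs, we compute one exactly in polynomial time, given an oracle for a maximum-weight schedule. For uncoordinated defenders with Lipschitz payoffs, the same oracle yields a profile in which the defenders and the attacker are $\epsilon$-optimal, in time polynomial in the input size and $\log(1/\epsilon)$. In contrast, deciding whether a prescribed target is attacked in some equilibrium is NP-complete, already with three defenders in the original model.

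## 1 Introduction

In a Stackelberg security game, a defender commits to an allocation of resources, and an attacker observes it and selects a target [11]. Applications often add two complications. Resources follow *schedules*, such as patrol routes, that protect many targets at once. They also belong to *several defenders* who disagree about which targets matter.

Song, Ling and Fang [10] combined these features and showed that a Nash-Stackelberg equilibrium (NSE) can fail to exist. Their main theorem restores existence and polynomial-time computation for two defenders under SSAS. For more defenders, they also require every schedule to be monotone in its owner's preferences. Both results assume that coverage adds up across defenders, and that a defender cares only about which target is attacked. They leave coverage-dependent payoffs and non-additive coverage as future work.

We show that under SSAS the following hold, with $n$ defenders and $T$ targets.

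1. An exact NSE exists for every $n$ and all continuous monotone payoffs, whether or not coverage is additive (Theorem 1).
2. Given a maximum-weight schedule oracle, an exact NSE is computable in polynomial time for additive coverage and monotone piecewise-linear payoffs. For other monotone Lipschitz ways of combining coverage, an approximate NSE is computable to exponential accuracy (Theorem 2).
3. In the model of [10] with listed schedules, $2nT$ linear programs suffice to find an efficient NSE (Theorem 3).
4. In that model with $n=3$, testing whether a given target is attacked in some NSE is NP-complete (Theorem 4). The algorithm of [10] performs this test for each target, so that approach cannot extend to three defenders unless P = NP.

## 2 Background and Related Work

Consider a port patrolled by the police, the coast guard and a private operator. Each has its own routes and ranks the facilities differently. Each also benefits from intercepting an attack, and they may randomize independently. This scenario falls outside [10] on three counts: the number of defenders, the payoffs, and the way coverage combines.

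Apart from [10], the nearest work is that of Gan et al. [3, 4]. They allow many defenders and coverage-dependent payoffs, but have no schedules. In [3], ties are evaluated pessimistically even when nobody deviates. Exact equilibria can then fail to exist, and approximate ones are constructed. We use the equilibrium notion of [10] throughout. Our Algorithm 1 builds on an idea from [3], also used by Mutzari et al. [9]: defenders take turns raising their least preferred targets to a common level. Our contribution there is to make this procedure continuous for arbitrary SSAS constraints and to extract an exact equilibrium from it. Lou and Vorobeychik [8] study multiple defenders under a different tie-breaking rule.

Several other ingredients have earlier sources. SSAS was used by Korzhyk et al. [7]. Xu [12] showed that finding a maximum-weight schedule is polynomially equivalent to solving single-defender zero-sum security games, which motivates our oracle. Converting a very accurate solution of a piecewise-linear problem into an exact one is a standard technique; see, e.g., [2]. Algorithm 2 adapts simultaneous eating [1], in the form of veto by consumption [6], to speeds determined by schedules.

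## 3 Nash-Stackelberg Equilibrium with General Payoffs

Defender $i\in[n]$ chooses a coverage vector $v^i$ from a nonempty compact set $V^i\subseteq[0,1]^T$. We write $\mathbf v=(v^1,\dots,v^n)$ and $v^{total}=\sum_i v^i$. The profile in which $i$ deviates to $u$ is $(u,\mathbf v^{-i})$. Distances and Lipschitz constants refer to the maximum norm, and $y_+=\max\{y,0\}$.

**Assumption 1 (SSAS).** If $v\in V^i$ and $0\le u\le v$, then $u\in V^i$.

We do not assume that $V^i$ is convex. If target $j$ is attacked, the attacker receives $A_j(\mathbf v)$ and defender $i$ receives $D_{ij}(\mathbf v)$.

**Assumption 2 (Monotone payoffs).** $A_j$ and $D_{ij}$ are continuous $[0,1]$-valued functions of $(v^1(j),\dots,v^n(j))\in\mathbb R^n_+$. The function $A_j$ is nonincreasing in every argument, and $D_{ij}$ is nondecreasing in $v^i(j)$.

The range $[0,1]$ is a normalization. Payoffs given only on $[0,1]^n$ are extended by truncating the arguments at $1$. The attacker's best response set is $B(\mathbf v)=\operatorname{Argmax}_j A_j(\mathbf v)$.

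**Definition 1 (NSE).** A profile $(\mathbf v,t)$ with all $v^i\in V^i$ is an NSE if $t\in B(\mathbf v)$ and, for every $i$ and $u\in V^i$, some $j\in B(u,\mathbf v^{-i})$ satisfies
$$D_{ij}(u,\mathbf v^{-i})\le D_{it}(\mathbf v).$$
An *$\epsilon$-NSE* is defined in the same way, with slack $\epsilon$ in this inequality and with $B$ replaced by the set of targets within $\epsilon$ of the attacker's optimum.

As in [10], the attacked target is part of the profile, and ties after a deviation are broken against the deviator. Our algorithms concern three nested classes of games.

- **Aggregative games.** Here $A_j=a_j\circ C_j$ and $D_{ij}=d_{ij}\circ C_j$. The combined coverage $C_j:\mathbb R^n_+\to\mathbb R_+$ is nondecreasing with $C_j(0)=0$, each $a_j$ is nonincreasing, and each $d_{ij}$ is nondecreasing. These functions are $K$-Lipschitz for a given integer $K\ge n$, and can be evaluated exactly at rational points in polynomial time. Uncoordinated defenders correspond to $C_j(z)=1-\prod_i(1-z_i)_+$.
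- **Piecewise-linear games.** In addition, $C_j(z)=\sum_i z_i$, and $a_j,d_{ij}$ are piecewise linear, given by rational breakpoints and values. This includes the usual reward and penalty payoffs with protection probability $\min\{1,v^{total}(j)\}$.
- **Ordinal games.** In addition, $a_j(c)=(1-c/n)_+$ and each $d_{ij}$ is a constant. The attacker then picks a least covered target. Up to scaling, this is the model of [10], with ties in preferences allowed.

In all computational statements, $V^i$ consists of the nonnegative vectors dominated by a mixture over a finite set $\mathcal S^i\subset[0,1]^T$ of rational schedules. Thus SSAS holds. The schedules are either listed or accessed through a *schedule oracle*, which maps $p\in\mathbb Q_+^T$ to a maximizer of $p\cdot s$ over $\mathcal S^i$. For patrols on layered networks, the oracle is a longest-path computation in an acyclic graph. The input size $N$ bounds $n$, $T$, $\log K$, the length of the payoff description and the bit length of any one schedule.

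## 4 Analysis and Algorithms

All our constructions aim at one sufficient condition. Each defender protects only best responses that it likes no better than the attacked target, and it cannot strengthen all the targets assigned to it at once. Proofs are given in the appendix.

**Definition 2 (Tight profile).** A profile $(\mathbf v,t)$ with all $v^i\in V^i$ and $t\in B(\mathbf v)$ is *tight* if each defender $i$ has a set $P_i\supseteq\operatorname{supp}v^i$ such that

1. $P_i\subseteq B(\mathbf v)$, and $D_{ij}(\mathbf v)\le D_{it}(\mathbf v)$ for all $j\in P_i$;
2. every $u\in V^i$ satisfies $u(j)\le v^i(j)$ for some $j\in P_i$.

**Lemma 1.** Under Assumption 2, every tight profile is an NSE.

### 4.1 Existence of NSE Assuming SSAS

A natural attempt is to let each defender fill targets to a level $h$, worst target first, until it gets stuck, and then to tune $h$. With schedules, the result is discontinuous in $h$.

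**Example 1.** A defender has the single schedule $(1,1)$ and fills target 1 first. It plays $(h,h)$ for $h\le1$, but $(1,0)$ for $h>1$.

Coverage-dependent payoffs cause further jumps, because the order of the targets changes with the coverage. We remove both kinds of jump by softening the order and letting defenders slightly exceed their capabilities. Let $\rho_i(x)$ be the distance from $x\in\mathbb R_+^T$ to $V^i$.

**Definition 3 ($\epsilon$-tight pair).** A pair $(\mathbf x,t)$ with all $x^i\in\mathbb R^T_+$ is *$\epsilon$-tight* if

- (a) $0<\rho_i(x^i)\le\epsilon$ for all $i$;
- (b) $A_j(\mathbf x)\le A_t(\mathbf x)+\epsilon$ for all $j$;
- (c) $A_j(\mathbf x)\ge A_t(\mathbf x)-\epsilon$ and $D_{ij}(\mathbf x)\le D_{it}(\mathbf x)+\epsilon$ whenever $x^i(j)>0$.

The strict inequality in (a) is what yields condition 2 of Definition 2 in the limit.

Fix $\delta\in(0,1/4]$ and continuous nondecreasing functions $g_j:\mathbb R_+^n\to\mathbb R_+$. We measure progress at target $j$ by $G_j(z)=g_j(z)+\delta\sum_i z_i$, and abbreviate $G_j(x^1(j),\dots,x^n(j))$ to $G_j(\mathbf x)$.

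> **Algorithm 1 (Fill).** *Input:* quotas $q\in\mathbb R_+^T$ and priorities $w\in[0,1]^{n\times T}$.
>
> For $i=1,\dots,n$:
> 1. For each $j$, let $r^i(j)$ be the least $r\ge0$ with $G_j(x^1(j),\dots,x^{i-1}(j),r,0,\dots,0)\ge q_j$.
> 2. For $\theta\ge0$, put $y_\theta(j)=\min\{r^i(j),\,(\theta-w_{ij})_+/\delta\}$.
> 3. Let $\theta_i$ be the least $\theta\ge0$ with $\rho_i(y_\theta)\ge\delta(2-\theta)$, and set $x^i=y_{\theta_i}$.
>
> *Output:* $\mathbf x$.

**Lemma 2.** Under SSAS, the output of Fill is continuous in $(q,w)$ and has the following properties.

- (F1) $\rho_i(x^i)\le2\delta$ and $x^i\in[0,2]^T$ for all $i$.
- (F2) If $x^i(j)>0$ for some $i$, then $G_j(\mathbf x)\le q_j$.
- (F3) If $G_t(\mathbf x)<q_t$, then for every $i$ we have $\rho_i(x^i)\ge\delta/2$, and $w_{ij}\le w_{it}+2\delta$ for all $j\in\operatorname{supp}x^i$.

By (F3), a single unmet quota certifies that all defenders are exhausted, and that none protects a target ranked much above that one. A fixed point makes the priorities agree with the true payoffs while keeping the shortfall small.

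**Theorem 1.** Under Assumptions 1 and 2, a tight profile, and hence an NSE, exists for every number of defenders.

SSAS cannot be dropped, even for two defenders with ordinal payoffs [10, Example 1].

### 4.2 Computation of NSE

In an aggregative game, the quotas and priorities can all be derived from one number. Bisection then replaces the fixed point theorem.

**Lemma 3.** In an aggregative game with schedule oracles, a rational $\epsilon$-tight pair can be computed in time $\operatorname{poly}(N,\log(1/\epsilon))$ for any $\epsilon\in(0,1]$.

In a piecewise-linear game, a sufficiently accurate pair identifies a linear system whose solutions are exactly tight.

**Theorem 2.** Assume SSAS and schedule oracles, with $n$ part of the input.

1. In a piecewise-linear game, an exact rational NSE can be computed in time $\operatorname{poly}(N)$.
2. In an aggregative game, an $\epsilon$-NSE can be computed in time $\operatorname{poly}(N,\log(1/\epsilon))$.

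Part 2 relaxes the attacker's optimality as well as the defenders'. It therefore does not subsume the algorithms of [3, 4] for games without schedules.

### 4.3 Efficient NSE in Ordinal Games

Ordinal games admit a direct algorithm. We fix the desired total coverage at $1$, let all defenders' resources grow by a common factor $\tau$, and rescale at the end. Let $e_j$ be the $j$-th unit vector.

> **Algorithm 2.** Start with $\mathbf x=0$, $\tau=0$ and $R=[T]$. While $R\neq\emptyset$:
> 1. For each $i$, choose $b_i\in R$ minimizing $d_{ij}$. For $\sigma\ge\tau$, define $z_i(\sigma)=\max\{z\ge0: x^i+ze_{b_i}\in\sigma V^i\}$.
> 2. Find the least $\sigma\ge\tau$ for which some $t\in\{b_1,\dots,b_n\}$ has $x^{total}(t)+\sum_{i:b_i=t}z_i(\sigma)\ge1$, and fix such a $t$. If there is no such $\sigma$, return $(0,b_1)$.
> 3. If $\sigma>\tau$, add $z_i(\sigma)$ to $x^i(b_i)$ for every $i$. Otherwise, let the defenders with $b_i=t$ in turn add as much as possible to $x^i(t)$, up to $z_i(\tau)$ each, until $x^{total}(t)=1$.
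> 4. Set $\tau\leftarrow\sigma$ and remove $t$ from $R$.
>
> Return $(\mathbf x/\tau,t)$, where $t$ is the last target removed.

Following [10], an NSE is *efficient* if no target is strictly preferred to the attacked one by all defenders.

**Theorem 3.** In an ordinal game with listed schedules and SSAS, an efficient NSE can be computed in polynomial time by solving at most $2nT$ linear programs.

For $n=2$, this matches the bound of $4T$ linear programs in [10].

### 4.4 Targets Included in Some NSE

With two defenders, [10] decides in polynomial time whether a given target is attacked in some NSE. A third defender makes this question hard.

**Theorem 4.** For ordinal games with listed schedules and SSAS, deciding whether a given target is attacked in some NSE is NP-complete. This holds even with three defenders and strict preferences.

## 5 Conclusion

With continuous monotone payoffs, SSAS guarantees an equilibrium for any number of defenders. Given schedule oracles, one can be computed exactly in polynomial time in piecewise-linear games, although prescribing the attacked target is hard. We leave open exact computation for uncoordinated defenders with schedules, and the complexity of games that are not aggregative. We have not evaluated the algorithms experimentally.

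## 6 Appendix

### 6.1 Proof of Lemma 1

Let $u\in V^i$ and $\mathbf v'=(u,\mathbf v^{-i})$. Choose $j\in P_i$ with $u(j)\le v^i(j)$. Then $A_j(\mathbf v')\ge A_j(\mathbf v)=\max_kA_k(\mathbf v)$.

If $j\in B(\mathbf v')$, put $k=j$. Otherwise take any $k\in B(\mathbf v')$. In the latter case $A_k(\mathbf v')>A_j(\mathbf v')\ge A_k(\mathbf v)$, which forces $u(k)<v^i(k)$ and hence $k\in P_i$.

In both cases $k\in B(\mathbf v')\cap P_i$ and $u(k)\le v^i(k)$. Therefore $D_{ik}(\mathbf v')\le D_{ik}(\mathbf v)\le D_{it}(\mathbf v)$. ∎

### 6.2 Proof of Lemma 2

The function $\rho_i$ is 1-Lipschitz. It is also nondecreasing: if $0\le x\le x'$ and $u\in V^i$, then $\min\{u,x\}\in V^i$ and $x-\min\{u,x\}\le(x'-u)_+$.

*Continuity.* Let $\Phi(s,\pi)$ be continuous, with $\Phi(s',\pi)-\Phi(s,\pi)\ge\delta(s'-s)$ for $s'\ge s\ge0$. Put $s(\pi)=\min\{s\ge0:\Phi(s,\pi)\ge0\}$. We claim that
$$|s(\pi')-s(\pi)|\le E/\delta,\qquad\text{where } E=|\Phi(s(\pi),\pi')-\Phi(s(\pi),\pi)|.\tag{1}$$
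Indeed, $\Phi(s(\pi)+E/\delta,\pi')\ge\Phi(s(\pi),\pi)\ge0$. If $0\le s<s(\pi)-E/\delta$, then $s(\pi)>0$, so $\Phi(s(\pi),\pi)=0$ and $\Phi(s,\pi')<E-E=0$. This proves (1).

Both $r^i(j)$ and $\theta_i$ have this form, the latter with $\Phi=\rho_i(y_\theta)+\delta\theta-2\delta$. Continuity follows by induction on $i$.

*(F1).* Since $y_0=0\in V^i$, we have $0<\theta_i\le2$ and $\rho_i(x^i)=\delta(2-\theta_i)\le2\delta$. As $V^i\subseteq[0,1]^T$, this gives $x^i\in[0,2]^T$.

*(F2).* Take the last $i$ with $x^i(j)>0$. Then $r^i(j)>0$, so the inequality in Step 1 is an equality at $r^i(j)$. Now use $x^i(j)\le r^i(j)$.

*(F3).* If $x^i(t)=r^i(t)$ for some $i$, monotonicity would give $G_t(\mathbf x)\ge q_t$. Hence $(\theta_i-w_{it})_+/\delta=x^i(t)\le2$ for all $i$. Thus $\theta_i\le w_{it}+2\delta\le3/2$, and $\rho_i(x^i)\ge\delta/2$. Finally, $x^i(j)>0$ implies $w_{ij}<\theta_i\le w_{it}+2\delta$. ∎

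### 6.3 Proof of Theorem 1

Take $g_j=1-A_j$. For $h\in[0,1+(2n+1)\delta]$ and $w\in[0,1]^{n\times T}$, let $\mathbf x$ be the output of Fill with all quotas equal to $h$. By (F1), $0\le G_j(\mathbf x)-g_j(\mathbf x)\le2n\delta$. Therefore
$$(h,w)\longmapsto\Big(\delta+\min_jG_j(\mathbf x),\ (D_{ij}(\mathbf x))_{i,j}\Big)$$
maps this box continuously into itself. By Brouwer's theorem, it has a fixed point.

At a fixed point, choose $t$ minimizing $G_t(\mathbf x)$. Then $G_t(\mathbf x)=h-\delta$, so (F3) applies. Together with (F1) and $w_{ij}=D_{ij}(\mathbf x)$, it gives (a) and the defender inequalities in (c), with error $2\delta$. Moreover, $G_j(\mathbf x)\ge G_t(\mathbf x)$ for all $j$, and (F2) gives $G_j(\mathbf x)\le G_t(\mathbf x)+\delta$ for every covered $j$. Hence $(\mathbf x,t)$ is $(2n+1)\delta$-tight.

Let $\delta\to0$. Pass to a sequence along which $t$ and the sets $P_i=\operatorname{supp}x^i$ are constant and $\mathbf x\to\mathbf v$. Then $v^i\in V^i$ and $\operatorname{supp}v^i\subseteq P_i$. By continuity, (b) and (c) yield $t\in B(\mathbf v)$ and condition 1 of Definition 2.

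For condition 2, fix $u\in V^i$. Each $x^i$ in the sequence lies outside $V^i$, so by SSAS there is a $j$ with $x^i(j)>u(j)$. This $j$ belongs to $P_i$. Some such $j$ recurs infinitely often, and it satisfies $v^i(j)\ge u(j)$. Thus $(\mathbf v,t)$ is tight, and Lemma 1 applies. ∎

### 6.4 Proof of Lemma 3

We use two facts about rational polytopes [5, Chapter 6].

- **(P1)** If a polytope is described by inequalities of bit length at most $L$ each, its vertices have bit length polynomial in $L$ and the dimension. The converse also holds.
- **(P2)** Given such a bound, separation and linear optimization are polynomially equivalent, and an optimal vertex can be found.

Define
$$Q^i=\{(p,\beta):\ p\ge0,\ \textstyle\sum_jp_j\le1,\ p\cdot s\le\beta\le1\text{ for all }s\in\mathcal S^i\}.$$
For $x\ge0$, SSAS and the minimax theorem give
$$\rho_i(x)=\min_{u\in\operatorname{conv}\mathcal S^i}\max_j\,(x(j)-u(j))_+=\max_{(p,\beta)\in Q^i}(p\cdot x-\beta).\tag{2}$$
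The schedule oracle separates over $Q^i$, so $\rho_i$ is computable exactly in polynomial time.

*A one-parameter family.* We may assume that $\epsilon$ is a power of $1/2$. Put $\delta=\epsilon/(7K^2)$ and $g_j=C_j$. For $h\in[0,2]$, let
$$q_j=\min\{c\ge0:\ 1-a_j(c)+\delta c\ge h\},\qquad w_{ij}=d_{ij}(q_j).$$
Let $\mathbf x$ be the output of Fill. Define $\Delta_j(h)=q_j-G_j(\mathbf x)$ and $\Delta(h)=\max_j\Delta_j(h)$.

At $h=0$ we have $q=0$ and $\mathbf x=0$, so $\Delta(0)=0$. By (F1), $G_j(\mathbf x)\le2K+2n\delta$ for every $h$. At $h=2$ we have $q_j\ge1/\delta\ge7K$, so $\Delta(2)>1$.

*Evaluation.* The computation has $m=3n+3$ stages: $q$, then $w$, then $r^i,\theta_i,x^i$ for each $i$, and finally $(\Delta_j)_j$. Each stage is a function of $h$ and the earlier stages. Using (1), valid Lipschitz constants are as follows.

| Stage | $q$ | $w$ | $r^i$ | $\theta_i$ | $x^i$ | $\Delta_j$ |
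|---|---|---|---|---|---|---|
| Constant | $1/\delta$ | $K$ | $3K/\delta$ | $1/\delta^2$ | $2/\delta$ | $3K$ |

All are at most $\delta^{-2}$, so $\Delta$ is $\delta^{-2m}$-Lipschitz.

On rational inputs, every coordinate of a stage is either explicit or the threshold of an exactly computable increasing function on an interval of length $O(\delta^{-2})$. Bisection finds it within any $\eta>0$, in time polynomial in the input length and $\log(1/\eta)$. We keep intermediate values nonnegative and round them to a dyadic grid of this precision. The accumulated error is $O(m\delta^{-2m}\eta)$. Hence $\mathbf x$ and all $\Delta_j(h)$ can be computed within $\delta/8$ in polynomial time.

*Search.* Maintain an interval $[h_0,h_1]$ with $\Delta(h_0)<\delta/2<\Delta(h_1)$, starting from $[0,2]$. At its midpoint $h$, estimate every $\Delta_j(h)$ within $\delta/8$, and let $t$ have the largest estimate. Stop if this estimate lies in $[\delta/4,3\delta/4]$. Otherwise it determines the sign of $\Delta(h)-\delta/2$, and we halve the interval.

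The search stops at the latest when the interval has length at most $\delta^{2m+1}/8$. This takes $O(n\log(1/\delta))$ steps. On stopping,
$$\Delta_t(h)>0\qquad\text{and}\qquad\Delta_j(h)\le\delta\ \text{ for all }j.$$

*Tightness.* Let $\mathbf x$ be the exact output of Fill at this $h$, and put $c_j=C_j(\mathbf x)$. For all $j$ we have $q_j\le G_j(\mathbf x)+\delta\le3K$ and $c_j\ge q_j-(2n+1)\delta\ge q_j-3K\delta$. Therefore
$$a_j(c_j)\le a_j(q_j)+3K^2\delta\le1-h+\delta q_j+3K^2\delta\le1-h+6K^2\delta.$$

Suppose that $j=t$ or that $j$ is covered. Then $c_j\le q_j$ and $q_j>0$, by $\Delta_t(h)>0$ or by (F2). The inequality defining $q_j$ is thus an equality, and $a_j(c_j)\ge a_j(q_j)\ge1-h$.

Finally, if $x^i(j)>0$, then (F3) gives
$$d_{ij}(c_j)\le w_{ij}\le w_{it}+2\delta\le d_{it}(c_t)+5K^2\delta.$$
So (b) and (c) hold with error $6K^2\delta$. Also, $\delta/2\le\rho_i(x^i)\le2\delta$ by (F1) and (F3).

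To obtain a rational pair, approximate each entry of $\mathbf x$ within $\delta/8$, subtract $\delta/8$, and take the positive part. The result lies below $\mathbf x$ and within $\delta/4$ of it. Supports can only shrink, each $\rho_i$ stays in $[\delta/4,2\delta]$, and each payoff moves by at most $K^2\delta/4$. The resulting pair is therefore $7K^2\delta$-tight, and $7K^2\delta=\epsilon$. ∎

### 6.5 Proof of Theorem 2

Compute a $\gamma$-tight pair $(\mathbf x,t)$ by Lemma 3, with $\gamma\le1$ chosen below. Put $\bar v^i(j)=(x^i(j)-\gamma)_+$. The vector $\bar v^i$ is dominated by a point of $V^i$ nearest to $x^i$, so $\bar v^i\in V^i$.

*Part 1.* Let $P_i=\operatorname{supp}x^i$. Find an optimal vertex $(p,\beta_i)$ in (2) for $x^i$, and let $p^i$ be $p$ with its entries outside $P_i$ set to zero. Since $\rho_i(x^i)>0$,
$$p^i\cdot x^i>\beta_i\ge p^i\cdot u\qquad\text{for all }u\in V^i.\tag{3}$$
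In particular, $p^i\neq0$.

For each $j$, subdivide $[0,2n]$ at the breakpoints of $a_j$ and of all the $d_{ij}$. Choose a piece $[\alpha_j,\alpha'_j]$ containing $x^{total}(j)$. Let $\hat a_j,\hat d_{ij}$ be the affine functions that agree with the payoffs on this piece. Writing $c_j=v^{total}(j)$, minimize $\eta\in[0,1]$ over $(\mathbf v,\eta)$ subject to
$$
\begin{aligned}
&v^i\in V^i,\quad \operatorname{supp}v^i\subseteq P_i,\quad p^i\cdot v^i\ge\beta_i-\eta &&\text{for all }i,\\
&\alpha_j-\eta\le c_j\le\alpha'_j+\eta,\quad \hat a_j(c_j)\le\hat a_t(c_t)+\eta&&\text{for all }j,\\
&\hat a_j(c_j)\ge\hat a_t(c_t)-\eta,\quad \hat d_{ij}(c_j)\le\hat d_{it}(c_t)+\eta&&\text{for all }i\text{ and }j\in P_i.
\end{aligned}
$$
Passing from $\mathbf x$ to $\bar{\mathbf v}$ changes each $c_j$ by at most $n\gamma$ and each $p^i\cdot x^i$ by at most $\gamma$. All slopes are at most $K$ in absolute value. Hence $(\bar{\mathbf v},3nK\gamma)$ is feasible whenever $3nK\gamma\le1$.

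Every vertex of $V^i$ is a schedule with some entries set to zero. By (P1), $V^i$ is described by inequalities of bit length $\operatorname{poly}(N)$. The same bound holds for $(p^i,\beta_i)$, because $Q^i$ does not depend on $\mathbf x$. Thus all constraints above have bit length $\operatorname{poly}(N)$, *independently of $\gamma$*.

By (P1) again, there is a fixed polynomial $\ell$ such that the optimum is either $0$ or at least $2^{-\ell(N)}$. Choose $\gamma=2^{-\ell(N)}/(4nK)$ at the outset. The optimum is then $0$.

To maximize a linear function over $V^i$, call the schedule oracle on the positive part of its coefficient vector, and zero out the coordinates with negative coefficients. By (P2), we can therefore separate over $V^i$ and solve the program in polynomial time.

In a solution with $\eta=0$, the affine functions equal the true payoffs. So $t\in B(\mathbf v)$, and condition 1 of Definition 2 holds. If some $u\in V^i$ exceeded $v^i$ throughout $P_i$, then $p^i\cdot u>p^i\cdot v^i\ge\beta_i$, contradicting (3). The profile is tight, and Lemma 1 applies.

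*Part 2.* Take $\gamma=\epsilon/(4K^2)$, assuming $\epsilon\le1$. Let $u\in V^i$ and $\mathbf x'=(u,\mathbf x^{-i})$. The set $J=\{j:u(j)<x^i(j)\}$ is nonempty because $x^i\notin V^i$. Choose $j\in J$ maximizing $A_j(\mathbf x')$. For $k\notin J$,
$$A_k(\mathbf x')\le A_k(\mathbf x)\le A_j(\mathbf x)+2\gamma\le A_j(\mathbf x')+2\gamma.$$
So $j$ is within $2\gamma$ of the attacker's optimum at $\mathbf x'$. Also, $D_{ij}(\mathbf x')\le D_{ij}(\mathbf x)\le D_{it}(\mathbf x)+\gamma$.

Replacing $\mathbf x$ by $\bar{\mathbf v}$ changes every payoff, before or after the deviation, by at most $K^2\gamma$. Together with (b), this shows that $(\bar{\mathbf v},t)$ is an $\epsilon$-NSE. ∎

### 6.6 Proof of Theorem 3

Suppose first that Step 2 finds no $\sigma$. Then every $z_i$ is bounded. If some $u\in V^i$ had $u(b_i)>0$, convexity and SSAS would give $z_i(\sigma)\ge(\sigma-\tau)u(b_i)$, which is unbounded. So no defender $i$ can cover $b_i$. Since $b_1\in R$, the profile $(0,b_1)$ is tight with $P_i=\{b_i\}$.

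In general, let $P_i$ be the set of values taken so far by $b_i$. It contains $\operatorname{supp}x^i$. We claim that after each completed round:

- (i) $\tau>0$, $x^i\in\tau V^i$, and $x^{total}\le1$ with equality outside $R$;
- (ii) no $u\in\tau V^i$ exceeds $x^i$ at every target of $P_i$.

Each $z_i$ is the finite value of a linear program with $\sigma$ on the right-hand side, so it is continuous on $[\tau,\infty)$. If $\sigma>\tau$, minimality and continuity show that no total exceeds $1$ and that the total at $t$ equals $1$. This gives (i). A violation of (ii) would allow $x^i(b_i)$ to increase within $\sigma V^i$, contradicting the definition of $z_i(\sigma)$.

The first round has $\sigma>\tau$, because $z_i(0)=0$. In a later round with $\sigma=\tau$, property (i) holds by construction. Property (ii) persists because $x^i$ and $P_i$ only grow.

At termination, every target has total coverage $1/\tau$ under $\mathbf v=\mathbf x/\tau$. The last target $t$ belonged to $R$ in every round, so $d_{ij}\le d_{it}$ for all $j\in P_i$. With (ii), this shows that $(\mathbf v,t)$ is tight.

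*Efficiency.* Suppose $(\mathbf v,t)$ is tight and all defenders strictly prefer $j$ to $t$. Then $j$ lies in no $P_i$, so it is uncovered and belongs to $B(\mathbf v)$. Hence $(\mathbf v,j)$ is tight with the same sets. Fewer than $T$ such replacements give an efficient NSE.

*Running time.* The constraint $y\in\sigma V^i$ can be written as $0\le y\le\sum_s\lambda_ss$ with $\lambda\ge0$ and $\sum_s\lambda_s=\sigma$. Each round needs at most $n$ linear programs to find $\sigma$, one for each distinct $b_i$, and $n$ more to find the values $z_i(\sigma)$. There are at most $T$ rounds.

Previously computed numbers appear only on right-hand sides. By Cramer's rule, each program multiplies their common denominator, and a bound on their magnitude, by at most $2^{\operatorname{poly}(N)}$. All bit lengths therefore remain polynomial. ∎

### 6.7 Proof of Theorem 4

*Membership in NP.* Fix $t$ and $i$. Put $U=\{j:d_{ij}>d_{it}\}$, $L=[T]\setminus U$ and $y=v^{total}-v^i$. A deviation is profitable exactly when all least covered targets lie in $U$. By SSAS, the deviator may as well place nothing on $U$. Hence $i$ has no profitable deviation if and only if
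$$\max_{u\in V^i}\min_{j\in L}\,(y(j)+u(j))\le y(k)\qquad\text{for all }k\in U.$$
By the minimax theorem, the left side is the minimum of $p\cdot y+\beta$ over the face of $Q^i$ on which $\sum_{j\in L}p_j=1$. Guess a vertex of this face for each defender. It has polynomial bit length. The conditions $p\cdot y+\beta\le y(k)$, $v^i\in V^i$ and $t\in B(\mathbf v)$ then form a linear feasibility problem.

*Construction.* We reduce from SAT with nonempty clauses and at least two variables. For each variable, append a clause containing both of its literals, repeating one of them so that the two occur equally often in the whole formula. This preserves satisfiability.

Let there be $m\ge2$ clauses, and let $O$ be the set of literal occurrences, with $|O|=2k$ and $k\ge2$. Call two occurrences *complementary* if they are opposite literals of one variable. Every complementary pair extends to a partition of $O$ into $k$ complementary pairs.

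The targets are $O\cup\{t,t'\}$. The defenders are described below. Unspecified coverage is zero, and the order within $O$ is arbitrary.

| Defender | Preference for being attacked | Schedules |
|---|---|---|
| 1 | $t'\succ t\succ O$ | one per complementary pair: $k$ on both occurrences, $2$ on $t$ |
| 2 | $t'\succ t\succ O$ | one per clause: $m$ on each of its occurrences, $2$ on $t$ |
| 3 | $O\succ t\succ t'$ | a single schedule: $1$ on $t$ and on $t'$ |

A common rescaling puts the entries in $[0,1]$ without affecting the equilibria. Defender 1 can place $1$ on all of $O$ by mixing uniformly over a partition into pairs. Defender 2 can do so by mixing uniformly over the clauses.

*A satisfying assignment gives an NSE at $t$.* Let defender 1 place $1$ on each false occurrence, defender 2 place $1$ on each true occurrence, and defender 3 place $1$ on $t'$. Target $t$ is uncovered and is thus a best response.

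Defender 3 cannot raise $t'$ above $1$. After any deviation by defender 3, therefore, $t$ or $t'$ is a best response. Defenders 1 and 2 gain only by making $t'$ the unique best response, which requires total coverage above $1$ throughout $O$.

Each schedule of defender 1 places a total of $k$ on the $k$ false occurrences. After any deviation by defender 1, one of them has total coverage at most $1$. Any mixture of defender 2 gives some clause weight at most $1/m$, and a true occurrence in that clause then has total coverage at most $1$. The profile is thus an NSE.

*An NSE at $t$ gives a satisfying assignment.* Let $(\mathbf v,t)$ be an NSE. We have $v^1(o)+v^2(o)\ge1$ for all $o\in O$, since otherwise defender 3 gains by playing its full schedule. Also, neither defender 1 nor defender 2 can raise the total coverage above $1$ throughout $O$. A full mixture doing so would place $2$ on $t$ and make $t'$ the unique best response.

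Suppose $v^1$ is positive on every occurrence of some clause. Defender 2 could start from the uniform mixture and spread a little of that clause's weight over the other clauses. This would raise all of $O$ above $1$, which is impossible. So every clause contains an occurrence $o$ with $v^1(o)=0$, and hence $v^2(o)\ge1$.

Suppose $v^2$ is positive on both members of a complementary pair. Defender 1 could start from the uniform mixture over a partition containing that pair and spread a little of the pair's weight over the other pairs. This is impossible for the same reason.

Thus $\operatorname{supp}v^2$ meets every clause and contains no complementary pair. Setting its literals to true satisfies the formula. ∎

## References

1. Bogomolnaia, A., Moulin, H.: A new solution to the random assignment problem. Journal of Economic Theory 100 (2001)
2. Etessami, K., Yannakakis, M.: On the complexity of Nash equilibria and other fixed points. SIAM Journal on Computing 39 (2010)
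3. Gan, J., Elkind, E., Wooldridge, M.: Stackelberg security games with multiple uncoordinated defenders. AAMAS (2018)
4. Gan, J., Elkind, E., Kraus, S., Wooldridge, M.: Defense coordination in security games: Equilibrium analysis and mechanism design. Artificial Intelligence 313 (2022)
5. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
6. Ianovski, E., Kondratev, A.Y.: Computing the proportional veto core. AAAI (2021). arXiv:2003.09153
7. Korzhyk, D., Conitzer, V., Parr, R.: Complexity of computing optimal Stackelberg strategies in security resource allocation games. AAAI (2010)
8. Lou, J., Vorobeychik, Y.: Equilibrium analysis of multi-defender security games. IJCAI (2015)
9. Mutzari, D., Aumann, Y., Kraus, S.: Robust solutions for multi-defender Stackelberg security games. IJCAI (2022). arXiv:2204.14000
10. Song, Z., Ling, C.K., Fang, F.: Multi-defender security games with schedules. arXiv:2311.16392 (2023)
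11. Tambe, M.: Security and Game Theory. Cambridge University Press (2011)
12. Xu, H.: The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design. EC (2016). arXiv:1603.02377
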